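# Nonnegativity and the resolution limit of cyclic arrival rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arrival rate cannot be negative, and we show that this changes the resolution at which its cycles can be recovered. Consider a Poisson process on $[0,T]$ whose intensity is a sum of an unknown number of sinusoids, with frequencies at least $g/T$ apart and dynamic range (mean included) at most $D$. For signed signals the critical gap is $g=2$, even when $D$ is bounded. For arrival rates there are two phase transitions. The condition number of frequency recovery is linear in $D$ when $g>2$, exponential in a power of $D$ when $1<g<2$, and doubly exponential when $g<1$.

As a result the resolution limit is exactly $1/T$, half the classical value, when $\log\log T\le D\le(\log T)^{1/17}$. It returns to $2/T$ once $D$ outgrows $\log T\log\log T$. For bounded $D$ there is no barrier at order $1/T$, and the limit is finer by a power of $T$.

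## 1. Introduction

Sums of sinusoids are a convenient model for arrivals that follow several cycles at once. Following Shao and Lii [18] and Chen, Lee and Negahban [4], suppose that we record the arrival times $\{t_j\}$ in $[0,T]$ of a Poisson process $\{N(t):t\ge0\}$ with intensity

$$\lambda(t)=c_0+\sum_{k=1}^{p}c_ke^{2\pi i\nu_kt}.\tag{1.1}$$

The number $p$, the nonzero coefficients $c_k$, and the frequencies $\nu_k$ in a fixed band $[-B,B]$ are unknown. We put $\nu_0=0$.

It is shown in [4] that a windowed periodogram recovers the frequencies if they are $4/T$ apart and the dynamic range $\max_k|c_k|/\min_k|c_k|$ is below 14.5. Order $1/T$ is described there as the finest possible resolution, on the strength of a lower bound of Moitra [11]. That bound, however, concerns signals of arbitrary sign, whereas (1.1) defines a Poisson process only if $\lambda(t)\ge0$ for all $t\ge0$. This raises the question studied here: *given its dynamic range, how finely can a genuine arrival rate be resolved?*

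Let the frequency gap be $g/T$ and the dynamic range be at most $D$. Table 1 gives the answer. In it $C$ depends only on $g$, and $K$ is the condition number defined in (2.2).

| Gap | Growth of $K$ in $D$ | Recovery is possible if | Recovery is impossible if |
|---|---|---|---|
| $g>2$ | $K\asymp D$ | $D=o(\sqrt{T/\log T})$ | $D\ge2\sqrt{T/\log T}$ |
| $1<g<2$ | $\log K=D^{\Theta(1)}$ | $D\le(\log T)^{1/17}$ | $D\ge C\log T\log\log T$ |
| $0<g<1$ | $\log\log K\asymp D$ | $D\le\frac1{31}\log\log T$ | $D\ge\frac2\pi\log\log T+C$ |

*Table 1. The three phases of frequency recovery.*

All of the positive results are attained by Algorithm 1, which fits the Fourier transform of the arrivals with a nonnegative rate.

> **Algorithm 1.** Minimum distance estimation of the frequencies
>
> 1. Let $H(\nu)=\frac1T\sum_je^{-2\pi i\nu t_j}$. For a function $f$ let $H_f(\nu)=\frac1T\int_0^Tf(t)e^{-2\pi i\nu t}dt$.
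> 2. Among the admissible rates (section 2), choose $\hat\lambda$ to minimize $\sup_{|\nu|\le T^2}|H(\nu)-H_{\hat\lambda}(\nu)|$ to within $1/T$. Searching a countable dense set of rates makes the choice measurable.
> 3. Report the frequencies of $\hat\lambda$.

After relating these results to earlier work, we reduce the problem to a deterministic one in section 2. Section 3 gives the recovery guarantees and section 4 the lower bounds. Section 5 lists what remains open, and the proofs are in Appendix A.

**Contributions to literature.** Three lines of work bear on the question.

The first assumes only a frequency gap. Donoho [6] treated frequencies on a grid, and Moitra [11] found the sharp threshold off the grid. His samples span a window of length $T=2m$, so in our units the threshold is $g=2$. The first row of Table 1 is the Poisson counterpart of his result and uses standard tools. The other two rows show that arrival rates can be resolved below this threshold.

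The second line goes below the threshold by bounding the number of closely spaced frequencies in advance; see [6] and Batenkov, Goldman and Yomdin [1]. We assume no such bound. Instead we observe that one follows from nonnegativity and the solution of Littlewood's conjecture [8, 10]. This accounts for the positive half of the last row, and we show that the resulting doubly exponential cost is unavoidable.

The middle row is our main result, and it cannot be reached by counting frequencies. A rate with dynamic range $(\log T)^{1/17}$ may have $\exp\{(\log T)^{1/17}\}$ of them, far more than the order $\log T$ needed for the counterexamples in [11]. We prove instead that nonnegativity restricts the ways in which two spectra can differ.

The third line, for example [13, 17], exploits positivity of the coefficients. Here the coefficients have arbitrary phases, and it is the signal that is positive. To our knowledge the effect of this constraint on resolution has not been studied before.

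## 2. Overview of the approach

We call (1.1) *admissible* if it is nonnegative for $t\ge0$, has mean $1\le c_0\le2$, and satisfies the two conditions below. Any other compact range of positive means would only change constants.

**A1.** $|\nu_k-\nu_l|\ge g/T$ for $0\le k<l\le p$.

**A2.** $\max_{0\le k\le p}|c_k|\le D\min_{0\le k\le p}|c_k|$, where $D\ge2$.

As in [4], both conditions include $k=0$. An estimate is *correct* if it consists of exactly $p+1$ frequencies, one at distance less than $g/(2T)$ from each $\nu_k$. Recovery is *possible* if some estimator is correct with probability tending to 1 as $T\to\infty$, uniformly over admissible rates. Otherwise it is *impossible*.

Rescale time and frequency by $s=t/T-1/2$ and $x=T\nu$, so that the observation window becomes $I=[-1/2,1/2]$. Write $e(u)=e^{2\pi iu}$ and $\operatorname{sinc}(u)=\sin(\pi u)/(\pi u)$. A rate then takes the form

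$$\lambda(s)=\sum_{x\in S}c(x)e(xs),$$

where the finite spectrum $S$ is $g$-separated, meaning that its points are at least $g$ apart. By almost periodicity $\lambda\ge0$ on all of $\mathbb R$. Let $\mathcal A(g,D)$ be the class of rescaled admissible rates, with the band restriction dropped. A second rate $\lambda'$ has spectrum $S'$ and coefficients $c'$, and coefficients are zero off the spectrum.

The distance that the data can measure is

$$\|f\|_*=\sup_{x\in\mathbb R}\Big|\int_If(s)e(-xs)\,ds\Big|=\sup_{\nu}|H_f(\nu)|.$$

Call $\Psi$ a *test function* if it is integrable and $\Psi(x)=\int_I\psi(s)e(xs)ds$ for some integrable $\psi$. Fourier inversion gives

$$\Big|\sum_x\{c(x)-c'(x)\}\Psi(x)\Big|=\Big|\int_I(\lambda-\lambda')\psi\Big|\le\|\Psi\|_{L^1}\|\lambda-\lambda'\|_*.\tag{2.1}$$

With $d(S,S')$ the Hausdorff distance, put $\rho(\lambda,\lambda')=\min\{1/2,\ d(S,S')/g\}$. If $\rho<1/2$, then pairing each frequency with the nearest one in the other spectrum is a bijection that moves no point by more than $\rho g$. The *condition number* $K(g,D)$ is the smallest constant such that

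$$\rho(\lambda,\lambda')\le K(g,D)\,\|\lambda-\lambda'\|_*\qquad\text{for all }\lambda,\lambda'\in\mathcal A(g,D).\tag{2.2}$$

The values 1 and 2 arise as follows. Making a test function vanish on a $g$-separated set uses up a length $1/g$ of the window. If $g>2$ there is room to remove both $S$ and $S'$ from (2.1), apart from one chosen frequency. If $g<1$ there is room to remove neither.

In between we can remove $S$ alone. What remains is a sum over $S'$ whose coefficients measure the distances from the points of $S'$ to $S$. We will show that such a sum can be extremely small on an interval only if these distances pass through many orders of magnitude. We will also show that for nonnegative rates they cannot.

## 3. Frequency recovery

Throughout, $C$ denotes a positive constant that may change from line to line. It depends only on $g$ and $B$, except in statements about fixed $D$, where it depends only on $D$ and $B$. We begin with the direct consequences of nonnegativity.

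**Lemma 1.** *If $\lambda\in\mathcal A(g,D)$, then $1/D\le|c(x)|\le c(0)\le2$ for $x\in S$, and*

$$|S|\le e^{30D},\qquad\int_I\lambda\le\min\Big\{2|S|,\ \frac5{\min(g,1)}\Big\}.$$

Let $P(D)$ be the largest value of $p$ among nonnegative sums (1.1) with dynamic range at most $D$. By the lemma, $P(D)<e^{30D}$. The next lemma controls the statistical noise.

**Lemma 2.** *Suppose that either $g$ or $D$ is fixed as $T\to\infty$. With probability $1-O(T^{-1/2})$, uniformly over admissible rates, the output of Algorithm 1 satisfies*

$$\|\hat\lambda-\lambda\|_*\le C(\log T/T)^{1/2}.$$

Three further lemmas are needed for $1<g\le2$. Given $\lambda,\lambda'\in\mathcal A(g,D)$ with $S'\not\subset S$, define the *mismatch*

$$\delta(y)=\min\{\operatorname{dist}(y,S),\ g/2\},\qquad y\in S'.$$

Let $y_1$ be the smallest point of $S'$ with $\delta(y)>0$. Let $y_{k+1}$ be the smallest with $\delta(y)\ge8\delta(y_k)$, and stop when there is none. This produces *records* $y_1<\dots<y_R$. With $\delta_k=\delta(y_k)$ and $y_{R+1}=\infty$, they satisfy

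$$\delta(y)<\delta_k\ \text{ for }y<y_k,\qquad\delta(y)<8\delta_k\ \text{ for }y<y_{k+1}.\tag{3.1}$$

There can be exponentially many frequencies, but only polynomially many records.

**Lemma 3.** *The number of records satisfies $R\le16D^4$.*

The proof applies a recursive construction to a nonnegative function of two time variables built from $\lambda$ and $\lambda'$. Constructions of this kind originate with Cohen [5], and were used for Paley-type inequalities by Fournier [7] and by Pigno and Smith [16].

To remove $S$ we relocate some zeros of a sine function, a standard device in nonharmonic Fourier analysis.

**Lemma 4.** *Let $1<g\le2$ and $n=|S\cup S'|$. There is a complex measure $\mu$ on $[-\frac1{2g},\frac1{2g}]$, of total variation at most $6n^2$, such that $E(x)=\int e(xs)d\mu(s)$ vanishes on $S$ and*

$$\frac{\delta(y)}{30n^3}\le|E(y)|\le19n^2\delta(y),\qquad y\in S'.$$

Turán's lemma (see [14]) bounds an exponential sum from below on an interval, with a loss that is exponential in the number of terms. The following version counts blocks of terms instead. Its proof combines a shifted form of the Wronskian method [20] with a subharmonicity argument of the type used in [3].

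**Lemma 5.** *Let $F(s)=\sum_{y\in\mathcal Y}w(y)e(ys)$, where $\mathcal Y$ is finite and 1-separated. Partition $\mathcal Y$ into blocks $\mathcal Y_1,\dots,\mathcal Y_R$ with least elements $y_1,\dots,y_R$, and suppose that*

$$0<\sum_{y\in\mathcal Y_k}|w(y)|\le Q|w(y_k)|\qquad\text{for every }k.$$

*Put $A=R^2\log(2R)+R\log Q$. For $0<a\le1/4$ there is a constant $C_a$, depending only on $a$, such that*

$$\int_{-a}^a|F(s)|\,ds\ge|w(y_R)|\exp(-C_aA^2).$$

Together these bound the condition number.

**Proposition 6.**

*i) If $g>2$, then $K(g,D)\le CD$.*

*ii) If $1<g\le2$, then $K(g,D)\le\exp(CD^{16}\log^2D)$.*

*iii) If $0<g\le1$, then $K(g,D)\le4D(22/g)^{2P(D)}$.*

Combining this with Lemma 2 gives the recovery guarantees.

**Proposition 7.** *Algorithm 1 is correct with probability tending to 1, uniformly over admissible rates, in each of the following cases.*

*i) $g>2$ is fixed and $D=o(\sqrt{T/\log T})$.*

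*ii) $g>1$ is fixed and $D\le(\log T)^{1/17}$.*

*iii) $g>0$ is fixed and $D\le\frac1{31}\log\log T$.*

*iv) $D$ is fixed, $g\le1$, and $g\,(T/\log T)^{1/(4P(D))}\to\infty$.*

*With the same probability, $\max_k|\hat\nu_k-\nu_k|$ is at most $CD(\log T)^{1/2}T^{-3/2}$ in case i), and at most $T^{-3/2+o(1)}$ in cases ii) and iii).*

*Remark.* The discussion in [4] asks whether the precision $o(1/T)$, which is needed for estimating amplitudes, can be had with a gap of order $1/T$. Proposition 7 shows that it can. For sufficiently wide gaps this was already known in the time series setting [9, 11]. What is new is that nearly the parametric rate $T^{-3/2}$ persists below $g=2$, with no assumption on $p$.

## 4. Limits to frequency recovery

The lower bounds come from pairs of rates that have different numbers of cycles but almost coincide on the window.

**Lemma 8.** *In each case below there are rates $\lambda,\lambda'$ with spectra in $[-10m,10m]$ and $|S|\ne|S'|$.*

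*i) For $0<g<2$ and integer $m\ge3$, they belong to $\mathcal A(g,160m)$ and*

$$\sup_I|\lambda-\lambda'|\le C\exp\Big(-\frac{m}{C\log m}\Big).$$

*ii) For $0<g<1$ and integer $m\ge1$, they belong to $\mathcal A(g,\frac2\pi\log m+14)$ and*

$$\sup_I|\lambda-\lambda'|\le4\sqrt m\,\sin^{2m}(\pi g/2).$$

The first pair stretches a lattice of frequencies gradually, until it holds one point fewer. The stretching is the double exponential map of Takahasi and Mori [19].

The second pair deletes one harmonic from a periodic rate, using a kernel concentrated outside the window as in [11]. Nonnegativity is secured at logarithmic cost by a polynomial built from the coefficients of $(1-z)^{-1/2}$. This device goes back to Landau [15], and Belov [2] solved the corresponding extremal problem for cosine polynomials.

Both pairs have $\rho=1/2$. For large $D$ this gives $\log K\ge D/(C\log D)$ when $g<2$, and $\log K\ge e^{\pi D/2}/C$ when $g<1$. Comparing $1$ with $1+(2/D)\cos(2\pi gs)$ gives $K\ge D/4$ for every $g$. With Proposition 6, these bounds establish the second column of Table 1.

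Let $P^-(D)$ be defined like $P(D)$, but with dynamic range strictly below $D$.

**Proposition 9.** *Recovery is impossible in each of the following cases, for a suitable constant $C$.*

*i) $g>0$ is fixed and $D\ge2\sqrt{T/\log T}$.*

*ii) $g<2$ is fixed and $D\ge C\log T\log\log T$.*

*iii) $g<1$ is fixed and $D\ge\frac2\pi\log\log T+C$.*

*iv) $D>2$ is fixed and $g\,T^{1/(2P^-(D)+2)}\to0$.*

*In cases i) to iii), not even $p$ can be estimated with uniformly vanishing error probability.*

For a given $D=D(T)$, call $g^*$ the *critical gap* if recovery is possible for every fixed $g>g^*$ and impossible for every fixed $0<g<g^*$. Propositions 7 and 9 immediately give its value in three regimes.

**Corollary 10.**

$$g^*=\begin{cases}0&\text{if }D=o(\log\log T),\\[2pt]1&\text{if }\log\log T\le D\le(\log T)^{1/17},\\[2pt]2&\text{if }D/(\log T\log\log T)\to\infty\text{ and }D=o(\sqrt{T/\log T}).\end{cases}$$

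**Is nonnegativity responsible?** In Lemma 8 i), the coefficients at nonzero frequencies have moduli within a factor 8 of one another. Removing the constant term leaves two signed signals with dynamic range at most 8 and the same tiny difference. So without nonnegativity the threshold stays at $g=2$, even for bounded dynamic range. The same example shows that A2 must include the mean.

**Bounded dynamic range.** For fixed $D>2$, part iv) of each proposition places the resolution limit, up to a logarithmic factor, between

$$T^{-1-1/(2P^-(D)+2)}\qquad\text{and}\qquad T^{-1-1/(4P(D))}.$$

Except at the jumps of the step function $P$ we have $P^-=P$, so the gain in the exponent is determined to within a factor of 2. By Lemma 1 and the polynomial (A.2) below, the gain is $e^{-\Theta(D)}$.

In particular, order $1/T$ is not the resolution limit under the dynamic range assumption of [4]. Numerically the difference is slight: taking $n=10^8$ in (A.2) shows that the gain at $D=14.5$ is below $10^{-8}$.

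## 5. Discussion

For a general signal, a dynamic range condition only says that no component is too faint. For an arrival rate it also limits the number of frequencies and the ways in which they can be perturbed. The first effect removes the $1/T$ barrier when $D=o(\log\log T)$. The second halves the classical resolution limit for $D$ up to a power of $\log T$.

These results concern what is statistically possible. Algorithm 1 needs $g$ and $D$ as inputs, and we do not claim that it can be run efficiently. The proofs use nonnegativity at all times, as the model requires, and not only on $[0,T]$.

Some questions remain. We place the change from $g^*=1$ to $g^*=2$ between $D=(\log T)^{1/17}$ and $D=(\log T)^{1+o(1)}$, and we expect the larger value to be the truth. The constant in front of $\log\log T$ at the first transition is also open, as is the exact behaviour at $g=1$ and $g=2$.

## Appendix A. Proofs

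We write $\mathrm Mf$ for the long-run mean of an exponential sum in one or two variables. It equals the constant term.

### Proof of Lemma 1

Since $\lambda\ge0$, we have $|c(x)|=|\mathrm M\{\lambda(s)e(-xs)\}|\le\mathrm M\lambda=c(0)$. Then A2 gives $|c(x)|\ge c(0)/D\ge1/D$. Also $\lambda\le2|S|$ everywhere.

The theorem of McGehee, Pigno and Smith [10] states that for integers $n_1<\dots<n_N$ and complex $a_j$,

$$\sum_{j=1}^N\frac{|a_j|}j\le30\int_0^1\Big|\sum_{j=1}^Na_je(n_j\theta)\Big|\,d\theta.$$

Let $\omega=(\omega_1,\dots,\omega_r)$ be a basis of the additive group generated by $S$, and write $x=k(x)\cdot\omega$ with $k(x)\in\mathbb Z^r$. By Kronecker's theorem, $\sum_xc(x)e(k(x)\cdot u)\ge0$ for all $u\in\mathbb R^r$.

Choose $v\in\mathbb Z^r$ so that the integers $k(x)\cdot v$ are distinct, and set $u=\theta v$. This gives a nonnegative polynomial of period 1 with the same coefficients as $\lambda$, and its $L^1$ norm is $c(0)$. Hence $\{c(0)/D\}\log|S|\le30c(0)$.

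Finally let $h=\min(g,1)$. The nonnegative function $\frac{\pi^2}4\operatorname{sinc}^2(hs)$ is at least 1 on $I$, and its Fourier transform vanishes on $S\setminus\{0\}$. Integrating it against $\lambda$ gives $\int_I\lambda\le\pi^2c(0)/(4h)\le5/h$. ∎

### Proof of Lemma 2

By Lemma 1, $\mathbb EN(T)\le vT$ for a constant $v$. Bernstein's inequality for Poisson integrals shows that, for each $\nu$, the real and imaginary parts of $H(\nu)-H_\lambda(\nu)$ each exceed $z$ in modulus with probability at most

$$2\exp\Big(-\frac{Tz^2}{2v+2z/3}\Big).$$

For $z=(12v\log T/T)^{1/2}$ this is $O(T^{-5})$. Take a union bound over a grid of mesh $T^{-2}$ in $[-T^2,T^2]$.

By Markov's inequality, $N(T)\le T^{3/2}$ with probability $1-O(T^{-1/2})$. On that event $H-H_\lambda$ has Lipschitz constant $O(T^{3/2})$. Therefore

$$\sup_{|\nu|\le T^2}|H(\nu)-H_\lambda(\nu)|\le C(\log T/T)^{1/2}$$

with the stated probability. Since $\lambda$ is a candidate in step 2, a bound of the same form holds for $H_{\hat\lambda}-H_\lambda$ on this range.

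Every admissible rate has $O(T)$ frequencies, by A1 if $g$ is fixed and by Lemma 1 if $D$ is fixed. For $|\nu|>T^2$, each contributes at most $2/\{\pi T(T^2-B)\}$ to $|H_\lambda(\nu)|$. So $H_\lambda$ and $H_{\hat\lambda}$ are both $O(T^{-2})$ there. ∎

### Proof of Lemma 3

Let $r=R-1$, and assume $r\ge1$. Define

$$G(s,s')=\frac1{c(0)c'(0)}\int_{\mathbb R}\lambda(s+u)\,\lambda'(s'-u)\,\frac g2\operatorname{sinc}^2\Big(\frac{gu}2\Big)du\ \ge0.$$

Expanding the two rates gives $G=\sum_{x,y}\Gamma(x,y)e(xs+ys')$, where

$$\Gamma(x,y)=\frac{c(x)c'(y)}{c(0)c'(0)}\Big(1-\frac{2|x-y|}g\Big)_+.$$

In particular $\mathrm MG=1$. The functional $\mathcal L(\Phi)=\mathrm M(\Phi G)$ therefore satisfies $|\mathcal L(\Phi)|\le\sup|\Phi|$, and it maps $e(xs+ys')$ to $\overline{\Gamma(x,y)}$. Because $S$ is $g$-separated,

$$\Gamma(x,y)\ne0\quad\Longrightarrow\quad y\in S'\ \text{ and }\ |x-y|=\delta(y).\tag{A.1}$$

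For $k\le r$ we have $\delta_k\le\delta_R/8\le g/16$. If $x_k$ is the point of $S$ nearest to $y_k$, then $|\Gamma(x_k,y_k)|\ge7/(8D^2)$. Put $\eta=1/(2\sqrt r)$ and $\Phi_0=0$, and for $1\le k\le r$ define

$$b_k=\eta\,\frac{\Gamma(x_k,y_k)}{|\Gamma(x_k,y_k)|}\,e(x_ks+y_ks'),\qquad\Phi_k=\frac{\Phi_{k-1}+b_k-\bar b_k\Phi_{k-1}^2}{\sqrt{1+4\eta^2}}.$$

*Each $\Phi_k$ is bounded by 1.* If $|z|=1$ and $|b|=\eta$, then

$$|z+b-\bar bz^2|=|1+2i\operatorname{Im}(b\bar z)|\le\sqrt{1+4\eta^2}.$$

By the maximum principle the bound also holds for $|z|\le1$. Induction gives $|\Phi_k|\le1$.

*The quadratic term is annihilated by $\mathcal L$.* We claim that every frequency $(x,y)$ of $\Phi_k$ has $y\le y_k$ and $|x-y|\le2\delta_k$. This is clear for $k=1$. If it holds for $k-1$, then every frequency of $\bar b_k\Phi_{k-1}^2$ satisfies

$$y\le2y_{k-1}-y_k<y_{k-1},$$

$$4\delta_{k-1}\le\delta_k-4\delta_{k-1}\le|x-y|\le\delta_k+4\delta_{k-1}\le2\delta_k.$$

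This proves the claim for $k$. Moreover, by (3.1), points $y<y_{k-1}$ of $S'$ have $\delta(y)<\delta_{k-1}$. So (A.1) shows that $\Gamma$ vanishes at all of these frequencies, and $\mathcal L(\bar b_k\Phi_{k-1}^2)=0$.

It follows that

$$\mathcal L(\Phi_k)=\frac{\mathcal L(\Phi_{k-1})+\eta|\Gamma(x_k,y_k)|}{\sqrt{1+1/r}}.$$

Iterating,

$$1\ge\mathcal L(\Phi_r)\ge(1+1/r)^{-r/2}\,r\eta\,\frac7{8D^2}\ge\frac{7\sqrt r}{16\sqrt e\,D^2}.$$

Hence $r\le15D^4$, and $R\le16D^4$. ∎

### Proof of Lemma 4

Modulo $g$, the $n$ points of $S\cup S'$ leave an empty arc of length at least $g/n$. So there is a lattice $z_0+g\mathbb Z$ at distance at least $g/(2n)$ from all of them. For $x\in S$ let $z(x)$ be the lattice point with $-g/2\le x-z(x)<g/2$. These lattice points are distinct because $S$ is $g$-separated. Define

$$E(u)=\sin\frac{\pi(u-z_0)}g\ \prod_{x\in S}\frac{u-x}{u-z(x)},$$

which is entire and vanishes on $S$.

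For real $u$, call the factor indexed by $x$ *far* if $|u-z(x)|\ge g$. On either side of $u$, the $j$-th far factor differs from 1 by at most $1/(2j)$. These deviations sum to at most $1+\log n$. Since $1-\theta\ge e^{-2\theta}$ for $0\le\theta\le1/2$, the product of the far factors lies between $(en)^{-2}$ and $en$.

*Lower bound.* At $u=y\in S'$ the sine has modulus at least $1/n$. At most two factors are not far, and each has modulus at least $|y-x|/g\ge\delta(y)/g$. If there are two, then one of them has $|y-x|\ge g/2$. In all cases

$$|E(y)|\ge\frac1n\cdot\frac{\delta(y)}{2g}\cdot\frac1{(en)^2}\ge\frac{\delta(y)}{30n^3}.$$

*The measure.* In partial fractions the product equals $1+\sum_xr_x/\{u-z(x)\}$. At $u=z(x)$ all the other factors are far, so $|r_x|\le gen/2$. Thus

$$E(u)=\sin\frac{\pi(u-z_0)}g+\frac\pi g\sum_{x\in S}\pm r_x\operatorname{sinc}\frac{u-z(x)}g.$$

The sine and each sinc are transforms of measures of total variation 1 on $[-\frac1{2g},\frac1{2g}]$. So $E$ is the transform of a measure on that interval of total variation at most $1+\pi en^2/2\le6n^2$.

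*Upper bound.* It follows that $|E|\le6n^2$ and $|E'|\le6\pi n^2/g$ on $\mathbb R$. Since $E$ vanishes on $S$, we obtain $|E(y)|\le6\pi n^2\delta(y)/g\le19n^2\delta(y)$. ∎

### Proof of Lemma 5

In this proof $C$ depends only on $a$.

*Choice of a shift.* Let $b=a/R$. For $d\ge1$, the average of $\log|e(d\tau)-1|$ over $\tau\in[0,b]$ equals the average of $\log|2\sin\pi u|$ over $[0,db]$. We have $|2\sin\pi u|\ge4\operatorname{dist}(u,\mathbb Z)$. So the average is at least $\log(4db)-1$ if $db\le1/2$, and at least $-1$ otherwise. In both cases it is at least $\log b$. Summing over pairs, there is $\tau\in[0,b]$ with

$$V:=\prod_{j<k}|e(y_k\tau)-e(y_j\tau)|\ge b^{R^2/2}\ge e^{-CA}.$$

*A determinant.* Let $f_k(s)=w(y_k)^{-1}\sum_{y\in\mathcal Y_k}w(y)e(ys)$, and define

$$\Xi(s)=e\Big(-s\sum_ky_k\Big)\det\big[f_k(s+j\tau)\big]_{0\le j<R,\ 1\le k\le R}.$$

Expand the determinant by choosing one frequency from each block. The choice $(y_1,\dots,y_R)$ contributes a constant, which is a Vandermonde determinant of modulus $V$. Every other choice contributes a frequency of at least 1. The moduli of all the coefficients sum to at most $R!\,Q^R\le e^A$.

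Hence $|\Xi|\le e^A$ on the closed upper half-plane. Also, for some $1\le Y\le CA$,

$$|\Xi(iY)|\ge V-e^{A-2\pi Y}\ge V/2.$$

*The determinant is small on an interval.* Put $\epsilon=\int_{-a}^a|F|/|w(y_R)|$ and $J=[-a,0]$. Adding multiples of the other columns to the last one replaces $f_R$ by $F/w(y_R)$. Expanding along that column gives, for real $s$,

$$|\Xi(s)|\le(R-1)!\,Q^{R-1}\sum_{j=0}^{R-1}\frac{|F(s+j\tau)|}{|w(y_R)|}.$$

Each $J+j\tau$ lies in $[-a,a]$, so $\int_J|\Xi|\le e^A\epsilon$.

*Comparison.* Let $\Pi$ be the probability measure with density $Y/\{\pi(s^2+Y^2)\}$. Its density is at most $1/(\pi Y)$, and $\omega:=\Pi(J)\ge a/(2\pi Y)$. Since $\Xi$ is bounded and analytic in the upper half-plane, $\log|\Xi(iY)|\le\int\log|\Xi|\,d\Pi$. Applying Jensen's inequality on $J$, and the bound $e^A$ elsewhere,

$$\log\frac V2\le(1-\omega)A+\omega\log\frac{e^A\epsilon}{\pi Y\omega}\le A+\omega\log\frac{2\epsilon}a.$$

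Therefore $\log(2\epsilon/a)\ge-CA/\omega\ge-CA^2$. ∎

### Proof of Proposition 6

Let $\lambda,\lambda'\in\mathcal A(g,D)$ have $\rho=\rho(\lambda,\lambda')>0$. For parts i) and iii) we may assume, by symmetry, that some $x^*\in S$ has $\operatorname{dist}(x^*,S')\ge\rho g$.

*Part i).* Fix $L\in(1/g,1/2)$ and put $\tau=\min\{1/2-L,\ 1/(2g)\}$. For a finite $g$-separated set $X$, the inequality of Montgomery and Vaughan [12] states that

$$\int_{-L/2}^{L/2}\Big|\sum_{x\in X}a_xe(xs)\Big|^2ds\ge\Big(L-\frac1g\Big)\sum_{x\in X}|a_x|^2.$$

Suppose $x^*\in X$. By duality there is a function on $[-L/2,L/2]$, with squared $L^2$ norm at most $(L-1/g)^{-1}$, whose transform is 1 at $x^*$ and 0 on the rest of $X$.

Let $S''$ consist of the points of $S'$ at distance less than $g$ from $x^*$. There are at most two. Let $\Psi_1$ and $\Psi_2$ be the transforms obtained from $X=S$ and $X=(S'\setminus S'')\cup\{x^*\}$. Then

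$$\Psi(x)=\Psi_1(x)\Psi_2(x)\prod_{y\in S''}\sin\{\pi\tau(x-y)\}$$

is a test function, because $L+\tau\le1/2$. It has $\|\Psi\|_{L^1}\le C$ by the Cauchy–Schwarz inequality and Plancherel's theorem. It vanishes on $(S\cup S')\setminus\{x^*\}$.

At $x^*$ each sine has modulus at least $2\tau|x^*-y|\ge2\tau\rho g$. If there are two, then one of them has $|x^*-y|\ge g/2$. So $|\Psi(x^*)|\ge\rho/C$, and (2.1) gives $\rho/D\le C\|\lambda-\lambda'\|_*$.

*Part ii).* This time label the rates so that $\max_{y\in S'}\delta(y)=\rho g$. Take $E$ from Lemma 4, and put

$$w(y)=c'(y)E(y),\qquad F(s)=\sum_{y\in S'}w(y)e(ys).$$

With $Q_0=38Dn^3$, Lemmas 1 and 4 give $\delta(y)/Q_0\le|w(y)|\le Q_0\delta(y)$. In particular $w(y)=0$ for $y<y_1$.

Take the blocks $\mathcal Y_k=S'\cap[y_k,y_{k+1})$ between consecutive records. By (3.1), the hypothesis of Lemma 5 holds with $Q=8nQ_0^2$, and $|w(y_R)|\ge\rho g/(8Q_0)$. Lemma 1 gives $\log Q\le CD$, and Lemma 3 then gives $A\le CD^8\log D$. So for $a=(1-1/g)/4$,

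$$\int_{-a}^a|F|\ge\rho\exp(-CD^{16}\log^2D).$$

For an upper bound, let $\chi(s)=(1-|s|/(2a))_+$. Its transform $\tilde\chi(x)=\int\chi(s)e(xs)ds$ is nonnegative with integral 1. Since $E$ vanishes on $S$,

$$\int\chi|F|^2=\sum_{y\in S'}\overline{w(y)}\sum_x\{c'(x)-c(x)\}E(x)\tilde\chi(x-y).$$

Because $\frac1{2g}+2a=\frac12$, each $E(x)\tilde\chi(x-y)$ is a test function in $x$. Its $L^1$ norm is at most $6n^2$. Also $\sum_y|w(y)|\le nQ_0\rho g$. The Cauchy–Schwarz inequality and (2.1) now give

$$\Big(\int_{-a}^a|F|\Big)^2\le4a\int\chi|F|^2\le\rho\,e^{CD}\,\|\lambda-\lambda'\|_*.$$

Comparing the two bounds and dividing by $\rho$ proves part ii).

*Part iii).* List the points of $(S\cup S')\setminus\{x^*\}$ as $u_1,\dots,u_q$, at distances $d_1\le\dots\le d_q$ from $x^*$. Both spectra contain 0, so $1\le q\le2P(D)$.

We have $d_1\ge\rho g$. By separation, at most $4d/g+1$ of these points lie within distance $d$ of $x^*$. Hence $d_j\ge jg/8$ for $j\ge2$. Put $\tau_j=\min\{1/(2q),\ 1/(2d_j)\}$ and

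$$\Psi(x)=\operatorname{sinc}^2\Big(\frac{x-x^*}4\Big)\prod_{j=1}^q\sin\{\pi\tau_j(x-u_j)\}.$$

This is a test function because $\frac14+\sum_j\tau_j/2\le\frac12$. It has $\|\Psi\|_{L^1}\le4$ and vanishes at every $u_j$. Moreover

$$|\Psi(x^*)|\ge\prod_{j=1}^q\min\Big(1,\frac{d_j}q\Big)\ge\rho\Big(\frac g8\Big)^q\frac{q!}{q^q}\ge\rho\Big(\frac g{22}\Big)^{2P(D)}.$$

The result follows from (2.1) and $|c(x^*)|\ge1/D$. ∎

### Proof of Proposition 7

By Lemma 2 and (2.2), with probability tending to 1,

$$\rho(\hat\lambda,\lambda)\le CK(g,D)(\log T/T)^{1/2}.$$

By Proposition 6 the right side tends to zero in cases i) and iv). In case ii) we have $D^{16}\log^2D=o(\log T)$, and in case iii) we also have $P(D)\le(\log T)^{30/31}$. So $K=T^{o(1)}$ in both of these cases.

Once $\rho<1/2$ the estimate is correct, and its error in the original units is at most $\rho g/T$. ∎

### Proof of Lemma 8

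*Part i).* Let $\sigma(z)=\tanh(\sinh z)$. On the strip $|\operatorname{Im}z|\le1$, the real part of $\sinh z$ has modulus at least $(\cos1)|\sinh\operatorname{Re}z|$. Where it vanishes, $|\sinh z|\le\sin1<\pi/2$. Hence $\sigma$ and $\sigma'$ are analytic and bounded on the strip. On the real line $0<\sigma'\le1$.

Put $\ell=m/\log m$ and $\phi(u)=u+\frac12\sigma(u/\ell)$, so that $1\le\phi'\le2$ on $\mathbb R$. With $h_s(u)=\exp(-u^2/m^2)\,e(gsu)$, define

$$F_1(s)=\sum_{j=-m}^m\phi'(j)h_s(\phi(j)),\qquad F_2(s)=\sum_{j=-m-1}^mh_s(j+\tfrac12).$$

Fix $s\in I$, and first extend both sums to all $j\in\mathbb Z$. By Poisson summation the first becomes

$$\sum_{l\in\mathbb Z}\int_{\mathbb R}\phi'(u)h_s(\phi(u))e(-lu)\,du.$$

The term $l=0$ equals $\int h_s$. For $l\ne0$, move the contour to $\operatorname{Im}u=-\ell\operatorname{sgn}l$. Since $\phi'$ and $\phi(u)-u$ are bounded and $\ell\le m$, the integrand on this line has modulus at most

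$$C\exp\Big\{-\frac{(\operatorname{Re}u)^2}{2m^2}-\pi(2|l|-g)\ell\Big\}.$$

So the extended first sum equals $\int h_s+O(me^{-\pi(2-g)\ell})$. The same argument, with $u+\frac12$ in place of $\phi(u)$, gives the same estimate for the extended second sum.

Next compare the terms that were added. For $|j|>m$ we have $\sinh(|j|/\ell)\ge m/3$, and so

$$|\phi(j)-j-\tfrac12\operatorname{sgn}j|+|\phi'(j)-1|\le Ce^{-m/2}.$$

The points $j+\frac12\operatorname{sgn}j$ with $|j|>m$ are exactly the half-integers absent from $F_2$. Since $|h_s(u)|+|h_s'(u)|\le C\exp\{-u^2/(2m^2)\}$ on $\mathbb R$, the two added tails differ by $O(me^{-m/2})$. Thus

$$\sup_I|F_1-F_2|\le Cm\exp\Big(-\frac m{C\log m}\Big).$$

Let $\lambda$ and $\lambda'$ be

$$1+\frac1{20m}\operatorname{Re}\{e(3mgs)F_i(s)\},\qquad i=1,2.$$

The coefficients of each $F_i$ lie in $[1/4,2]$. So both rates are positive on $\mathbb R$, and their dynamic ranges are at most $160m$. Their spectra lie in $[-10m,10m]$ and are $g$-separated, because $\phi'\ge1$. They have $4m+3$ and $4m+5$ points respectively.

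*Part ii).* Write $z=e(gs)$. Let $\alpha_j=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-z)^{-1/2}$. They decrease and satisfy $\sum_{j=0}^k\alpha_j\alpha_{k-j}=1$. Also $1/(4j)\le\alpha_j^2\le1/(\pi j)$ for $j\ge1$. For even $n$, put $q_j=\alpha_{\min(j,n-j)}\ge\alpha_j$ and

$$U_n=\Big|\sum_{j=0}^nq_jz^j\Big|^2,\qquad\text{so that}\quad\mathrm MU_n=\sum_{j=0}^nq_j^2\le\frac2\pi\log n+2.2.\tag{A.2}$$

For $0\le k\le n$, the coefficient of $z^{\pm(n-k)}$ in $U_n$ is $\sum_{j=0}^kq_jq_{k-j}\ge1$. Equality holds when $k\le n/2$.

Now take $n=4m$, and define the nonnegative functions

$$\mathcal F=\sum_{|k|\le4m}\Big(1-\frac{|k|}{4m}\Big)z^k,\qquad W=\frac{\sin^{2m}(\pi gs)}{\alpha_m}=\sum_{|k|\le m}(-1)^k\frac{\binom{2m}{m+k}}{\binom{2m}m}z^k.$$

Set

$$\lambda_1=U_{4m}+4\mathcal F+2W+2(2-z^{2m}-z^{-2m}),\qquad\lambda_2=\lambda_1-W\,(z^{2m}+z^{-2m}).$$

Both are nonnegative. They have the same mean, which lies between 1 and $\frac2\pi\log m+14$.

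The coefficient of $z^k$ in $\lambda_1$ is exactly 1 for $|k|=2m$. It is at least 2 for all other $|k|\le3m$, and at least 1 for $3m<|k|\le4m$. Passing to $\lambda_2$ changes only the coefficients with $m\le|k|\le3m$, each by at most 1. Those with $|k|=2m$ become zero, and the others remain at least 1.

On $I$ we have $|\lambda_1-\lambda_2|\le2W\le4\sqrt m\sin^{2m}(\pi g/2)$. Dividing both functions by their common mean gives the required rates. ∎

### Proof of Proposition 9

For Poisson processes with rescaled rates $\lambda$ and $\lambda'$, the standard Hellinger bound on total variation is

$$\mathrm{TV}^2\le T\int_I\big(\sqrt\lambda-\sqrt{\lambda'}\big)^2\le T\sup_I|\lambda-\lambda'|.\tag{A.3}$$

If no estimate is correct for both rates, then every estimator fails under one of them with probability at least $(1-\mathrm{TV})/2$.

*Case i).* For integers $g\le k\le BT$, the rates $\lambda_k=1+(\log T/T)^{1/2}\cos(2\pi ks)$ are admissible and have $p=2$. Let $Z_k$ be their likelihood ratios against the constant rate 1, which has $p=0$. Under the constant rate,

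$$\mathbb EZ_kZ_l=\exp\Big\{T\int_I(\lambda_k-1)(\lambda_l-1)\Big\},$$

which equals $T^{1/2}$ if $k=l$ and 1 otherwise. The average of the $Z_k$ therefore has variance $O(T^{-1/2})$. So the total variation between the uniform mixture and the constant rate tends to zero.

*Cases ii) and iii).* Use the pairs from Lemma 8, with $m=\lceil C\log T\log\log T\rceil$ and $m=\lceil C\log T\rceil$ respectively. For large $T$ their frequencies lie in the band. If $C$ is large enough, the right side of (A.3) tends to zero.

*Case iv).* Take a nonnegative sum $f(u)=\sum_{x\in X}c(x)e(xu)$ with dynamic range below $D$ and $|X|=p+1$, where $p=P^-(D)\ge2$. After adding a small constant and rescaling, we may assume that $f\ge\eta>0$ and $c(0)=3/2$.

For $\epsilon>0$ let $c_\epsilon$ solve the Vandermonde system

$$\sum_{x\in X}c_\epsilon(x)\{(1+\epsilon)x\}^j=\sum_{x\in X}c(x)x^j,\qquad j=0,\dots,p,$$

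and put $f_\epsilon(u)=\sum_xc_\epsilon(x)e((1+\epsilon)xu)$. Uniqueness of the solution gives $c_\epsilon(-x)=\overline{c_\epsilon(x)}$, so $f_\epsilon$ is real. Also $c_\epsilon\to c$ as $\epsilon\to0$, and

$$f_\epsilon(u)\ge f((1+\epsilon)u)-\sum_x|c_\epsilon(x)-c(x)|.$$

We can therefore fix $\epsilon$ so that $f_\epsilon$ is nonnegative, with mean in $[1,2]$ and dynamic range below $D$. The derivatives of $f$ and $f_\epsilon$ at 0 agree up to order $p$, so $|f(u)-f_\epsilon(u)|\le C|u|^{p+1}$.

Choose a constant $\beta$ such that $\beta X$ is 1-separated and $\beta\epsilon\max X\ge1$. For large $T$ the rates $f(\beta gs)$ and $f_\epsilon(\beta gs)$ are admissible. Their largest frequencies differ by at least $g$, so no estimate is correct for both. Since $f\ge\eta$, the first inequality in (A.3) gives $\mathrm{TV}^2\le CTg^{2p+2}\to0$. ∎
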